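# ONE THRESHOLD SUFFICES: A SHORT PROOF OF THE QUERY CERTIFICATES FOR PARALLEL DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a parallel decoding step is governed by the total correlation of the tokens it commits. The main theorem of *Beyond the Marginals* (Anonymous, 2026) identifies the best bound on this quantity that marginals and truncated conditional queries support, and encloses it in computable brackets. Its constants are imported from four separately proved approximation theorems for minimum-entropy coupling. We give a short proof of the whole theorem, constants included, that assumes none of them. Pausing the greedy coupling at a threshold gives an exact expression for the mass still uncoupled. Three of the constants follow from it by a scalar inequality and one integration, and the fourth follows by counting cut points in an interval. Keeping one more term lowers the constant for arbitrarily many marginals from about 1.221 to 1.157 bits.

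## 1 INTRODUCTION

A masked diffusion sampler draws the tokens of one step independently. With exact marginals, its divergence from the target is the total correlation of those tokens (Ben-Hamu et al., 2025). The sampler can learn more by clamping an anchor position to a few values and reading the conditional marginals of the other positions. Anonymous (2026, Prop. 10 and Cor. 11), henceforth *the source paper*, expresses the best resulting bound through minimum-entropy couplings. These are NP-hard to compute (Kovačević et al., 2015), so the theorem also supplies brackets of guaranteed width.

The exact formula is an application of the chain rule. The work lies in the widths, for which the source paper cites the four results of Table 1. We show how little is needed to prove them.

Table 1: The four gaps behind the main theorem, for $n$ marginals. Here $y$ is a threshold, and $d$ is what a greedy step of size $g$ leaves of an entry of initial mass $p$.

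| Gap | Bound | Proof cited by the source paper | Proof here |
|---|---|---|---|
| greedy to major-profile, $n=2$ | $(\log\mathrm e)/\mathrm e$ | monovariant of the evolving profile (Compton et al., 2023, Thm. 4.1) | Lemma 3 and $d\ln(g/d)\le g/\mathrm e$ |
| greedy to major-profile, all $n$ | $\frac12\log(2\mathrm e)$ | three-piece mass bound compared with the profile (ibid., Thm. 4.2) | Lemma 3 and $2d\le\min\{p,2y\}$ |
| greedy to meet, all $n$ | $\log\mathrm e$ | geometric splitting and a limit (Compton, 2022) | Lemma 3 and $d\le\min\{p,y\}$ |
| optimum to meet, $n=2$ | $1$ | a dedicated coupling algorithm (Cicalese et al., 2019) | counting cut points |

The note makes three contributions.

- **One identity for the greedy bounds** (Section 3). The three greedy constants come from the same identity. No potential is followed through the run, and the maximum over marginals is removed before any integration.
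- **The query theorem at full strength: main result** (Section 4). One conditioning handles queried and unqueried values together. The only outside facts used are the chain rule and the majorization inequality stated in Section 2.
- **A smaller constant** (Section 5). The identity also gives a gap of 1.157 bits for every number of marginals. The main proof does not depend on this refinement.

**Relation to prior work.** The closest work is Compton et al. (2023). Stopping the greedy algorithm at a threshold is their idea, as is the bound $\min\{y,p/2\}$ on a partly used entry. Wang (2026, Lemma 2.1) integrates the cruder bound $\min\{p,y\}$ against a common envelope, which already gives a short proof of the third row of Table 1. We add two observations. First, recording which step produced each leftover makes the threshold argument yield the two-marginal constant, so the monovariant is unnecessary. Second, the three-piece bound is the average of two functions, one dominated through the major-profile and the other through the meet, so the second row becomes as easy as the third. Appendix D gives further credits.

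## 2 Setup and the cost of a coupling

Alphabets are finite and logarithms are binary. A law $P$ on $\mathcal V^S$ with marginals $P_i$ has total correlation $\mathrm{TC}(P)=\sum_iH(P_i)-H(P)$. A *certificate* is a function of the observed information that bounds $\mathrm{TC}$ for every law consistent with it. The *tightest* certificate is the supremum of $\mathrm{TC}$ over those laws.

For a probability vector $p$ and $y\ge0$, put
$$F_p(y)=\sum_{x:\,p(x)<y}p(x),\qquad T_p(y)=\sum_x\min\{p(x),y\}.$$
Integrating entry by entry gives, for $s\ge1$,
$$\int_0^1F_p(y)\,\frac{dy}{y\ln2}=H(p),\qquad \int_0^1T_p(sy)\,\frac{dy}{y\ln2}=H(p)+\log(s\mathrm e).\tag{1}$$
Below, *integrating* always refers to this measure on $(0,1]$.

Write $p\prec q$ if, for every $k$, the $k$ largest entries of $p$ sum to at most the $k$ largest of $q$, padding with zeros as needed. The majorization inequality states that then $\sum_xf(p(x))\ge\sum_xf(q(x))$ for every continuous concave $f$ on $[0,1]$ with $f(0)=0$ (Marshall & Olkin, 1979). In particular,
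$$p\prec q\quad\Longrightarrow\quad H(p)\ge H(q)\ \text{ and }\ T_p\ge T_q.\tag{2}$$

**Definition 1** (Five entropies of a family)**.** For probability vectors $p_1,\dots,p_n$:

- $H_{\max}=\max_iH(p_i)$, and $H_{\mathrm{MEC}}$ is the least entropy of a coupling, which is attained by compactness.
- $H_\wedge=H(\Lambda)$. The $k$-th partial sum of the *meet* $\Lambda$ is the minimum over $i$ of the sum of the $k$ largest entries of $p_i$.
- $H_{\mathrm{MP}}=H(M)$. Call a probability vector $w$ *admissible* if $F_w\ge F_{p_i}$ for all $i$. The *major-profile* $M$ is an admissible vector of least entropy.
- $H_{\mathrm G}=H(G)$, where $G$ is the *greedy coupling* of Kocaoglu et al. (2017). While mass remains, step $t$ selects a largest remaining entry of each vector. It assigns their minimum $g_t$ to the selected tuple and subtracts $g_t$ from each selected entry. The *leftover* $d_{i,t}$ is what then remains of the entry selected in vector $i$.

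The "sketch" of $p$ in Compton et al. (2023) is the generalized inverse of $F_p$. Admissibility is therefore their condition that the sketch of $w$ lie below the profile. Appendix A.4 constructs $M$ in polynomial time.

Every greedy step has at least one zero leftover. Hence the algorithm never repeats a tuple, and it takes at most as many steps as there are entries. The masses $g_t$ sum to one, and they are nonincreasing because entries only shrink.

## 3 What one threshold can certify

The following order relations are known (Cicalese et al., 2019; Compton et al., 2023; Shkel & Yadav, 2023). We reprove them to keep the argument self-contained.

**Lemma 2** (Order)**.** $H_{\max}\le H_\wedge\le H_{\mathrm{MP}}\le H_{\mathrm{MEC}}\le H_{\mathrm G}$, *with equality throughout if $n=1$. Moreover, $T_{p_i}\le T_\Lambda$ for every $i$.*

The next lemma says that the small atoms of $G$ weigh exactly as much as the small entries of one marginal, plus one leftover for each of its large entries.

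**Lemma 3** (Leftover identity)**.** *For each $y\in(0,1]$ there are an index $i$ and distinct steps $t(x)$, one for each $x$ with $p_i(x)\ge y$, such that*
$$F_G(y)=F_{p_i}(y)+\sum_{x:\,p_i(x)\ge y}d_{i,t(x)}.\tag{3}$$
*For each such $x$, the numbers $d=d_{i,t(x)}$ and $g=g_{t(x)}$ satisfy*
$$d<y\le g,\qquad d+g\le p_i(x).\tag{4}$$

A leftover can be charged to the step that produced it or to the entry that holds it. These choices give parts (i) and (ii) below.

**Proposition 4** (Coupling gaps)**.** *For every family of $n$ probability vectors:*

*(i)* $H_{\mathrm G}\le H_{\mathrm{MP}}+(n-1)(\log\mathrm e)/\mathrm e$;

*(ii)* $sH_{\mathrm G}\le(s-1)H_{\mathrm{MP}}+H_\wedge+\log(s\mathrm e)$ *for* $s\in\{1,2\}$;

*(iii)* $H_{\mathrm{MEC}}\le H_\wedge+1$ *if* $n=2$.

Put $\kappa_1=c_1=0$, $\kappa_2=(\log\mathrm e)/\mathrm e$ and $c_2=1$. For $n\ge3$, put $\kappa_n=(1+\log\mathrm e)/2$ and $c_n=\log\mathrm e$. Lemma 2 and Proposition 4 give
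$$H_{\mathrm G}-H_{\mathrm{MP}}\le\kappa_n,\qquad H_{\mathrm{MEC}}-H_\wedge\le c_n.\tag{5}$$
For $n=2$ these are (i) and (iii). For $n\ge3$ they follow from (ii) with $s=2$ and $s=1$, respectively.

## 4 Conditional queries

Fix a law $P$ on $\mathcal V^S$ with $m=|S|\ge2$, an anchor $a\in S$, and a set $R\subseteq\mathcal V$ of queried values. The observed information consists of all marginals and the families $\mathcal C_v=(P_{i|a=v})_{i\ne a}$ for $v\in R$. Terms of probability zero are omitted throughout.

Let $r=P_a(\mathcal V\setminus R)$. If $r>0$, define the residual family $\mathcal Q=(q_i)_{i\in S}$ by
$$q_a(v)=\frac{P_a(v)\mathbf 1\{v\notin R\}}r,\qquad q_i=\frac{P_i-\sum_{v\in R}P_a(v)P_{i|a=v}}r\quad(i\ne a).$$
For entropies $h,h'$ from Definition 1, set
$$B_R[h,h']=\sum_{i\in S}H(P_i)-H(P_a)-\sum_{v\in R}P_a(v)\,h(\mathcal C_v)-r\big[h'(\mathcal Q)-H(q_a)\big],\tag{6}$$
and abbreviate $B_R[h]=B_R[h,h]$. Without queries, $B_\emptyset[h]=\sum_iH(P_i)-h((P_i)_{i\in S})$. For $h=H_{\mathrm G},H_{\mathrm{MEC}},H_{\mathrm{MP}}$, the source paper calls these values $e_{\mathrm G},e_{\mathrm{opt}},e_{\mathrm{MP}}$.

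**Theorem 5** (Anonymous, 2026, Proposition 10 and Corollary 11)**.**

*(i)* Tightest certificate. *The tightest certificate is $\beta_R^\star=B_R[H_{\mathrm{MEC}}]$, and a consistent law attains it. With $e_a^{\mathrm{opt}}=\beta^\star_{\mathcal V}$,*
$$\mathrm{TC}(P)\le e_a^{\mathrm{opt}}\le\beta_R^\star\le\beta_\emptyset^\star=e_{\mathrm{opt}}.$$
*Substituting $H_\wedge$ or $H_{\mathrm{MP}}$ for each $H_{\mathrm{MEC}}$ gives computable certificates.*

*(ii)* Brackets. *Let*
$$L_R=B_R[H_{\mathrm G}],\quad \widetilde L_R=B_R[H_{\mathrm{MEC}},H_{\mathrm G}],\quad \widetilde U_R=B_R[H_{\mathrm{MEC}},H_{\mathrm{MP}}],\quad U_R=B_R[H_{\mathrm{MP}}].$$
*Then $L_R\le\widetilde L_R\le\beta_R^\star\le\widetilde U_R\le U_R$, so both upper ends are certificates, and*
$$U_R-L_R\le(1-r)\kappa_{m-1}+r\kappa_m,\qquad \widetilde U_R-\widetilde L_R\le r\kappa_m.$$
*If $m=2$, the brackets agree and their width is at most $r\kappa_2$. If $R=\emptyset$, both are $[e_{\mathrm G},e_{\mathrm{MP}}]$. For every $m\ge3$, the width $U_R-L_R$ can stay bounded away from zero as $r\to0$.*

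*(iii)* Complete queries. *Let $e_a^{\mathrm{maj}}=B_{\mathcal V}[H_\wedge]$, $e_a^{\mathrm{env}}=B_{\mathcal V}[H_{\max}]$ and $e_2(a,b)=\sum_iH(P_i)-H(X_a,X_b)$. Then*
$$e_a^{\mathrm{opt}}\le e_a^{\mathrm{maj}}\le e_a^{\mathrm{env}}\le\min_{b\ne a}e_2(a,b),\qquad e_a^{\mathrm{maj}}-e_a^{\mathrm{opt}}\le c_{m-1}.$$

In particular, the slack due to approximation, $U_R-\beta_R^\star$, is at most $U_R-L_R$. The slack due to missing information, $\beta_R^\star-\mathrm{TC}(P)$, is at least $L_R-\mathrm{TC}(P)$.

## 5 A smaller constant from the same identity

A leftover can also be divided between its entry and its step. This extends Proposition 4(ii) to $s=3$ at a small additional cost.

**Proposition 6** (Shared charging)**.** *For every $n$,*
$$3H_{\mathrm G}\le2H_{\mathrm{MP}}+H_\wedge+\log(3\mathrm e^2/2).$$
*Hence (5) and Theorem 5 remain true with $\kappa_n=\frac13\log(3\mathrm e^2/2)<1.157$ for $n\ge3$.*

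The best earlier greedy bound known to us that is uniform in $n$ is $(1+\log\mathrm e)/2\approx1.221$. For small $n$, Compton et al. (2023, App. D) have constants below both values.

## 6 Limitations and conclusion

Theorem 5 belongs to the source paper, and its exact formula is proved here by the same chain-rule idea. The simplification lies in the coupling estimates, where one identity replaces three analyses of the greedy algorithm. As in the source paper, the certificates require exact outputs. We do not claim that the constant of Proposition 6 is optimal.

### Reproducibility statement

Appendices A and B contain the entire proof of Theorem 5, and Appendix C proves Proposition 6. No step depends on a computer calculation.

## References

Anonymous. Beyond the marginals: Dependence and parallel decoding in masked diffusion language models. Submission to ICLR 2027, 2026.

Heli Ben-Hamu, Itai Gat, Daniel Severo, Niklas Nolte, and Brian Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. In *NeurIPS*, 2025.

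Ferdinando Cicalese, Luisa Gargano, and Ugo Vaccaro. Minimum-entropy couplings and their applications. *IEEE Transactions on Information Theory*, 65(6):3436–3451, 2019.

Spencer Compton. A tighter approximation guarantee for greedy minimum entropy coupling. In *ISIT*, 2022. arXiv:2203.05108.

Spencer Compton. Efficient $\varepsilon$-approximate minimum-entropy couplings. arXiv:2509.19598, 2025.

Spencer Compton, Dmitriy Katz, Benjamin Qi, Kristjan Greenewald, and Murat Kocaoglu. Minimum-entropy coupling approximation guarantees beyond the majorization barrier. In *AISTATS*, 2023. arXiv:2302.11838.

Murat Kocaoglu, Alexandros G. Dimakis, Sriram Vishwanath, and Babak Hassibi. Entropic causal inference. In *AAAI*, 2017.

Mladen Kovačević, Ivan Stanojević, and Vojin Šenk. On the entropy of couplings. *Information and Computation*, 242:369–382, 2015.

Albert W. Marshall and Ingram Olkin. *Inequalities: Theory of Majorization and Its Applications*. Academic Press, 1979.

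M. Rossi. Greedy additive approximation algorithms for minimum-entropy coupling problem. In *ISIT*, 2019.

Yanina Y. Shkel and Anuj Kumar Yadav. Information spectrum converse for minimum entropy couplings and functional representations. In *ISIT*, 2023. arXiv:2305.05745.

Haoran Wang. The approximation complexity of minimum-entropy and concave-cost couplings. arXiv:2612.12535, 2026.

Anuj Kumar Yadav and Yanina Y. Shkel. Approximation guarantees for minimum Rényi entropy functional representations. In *ISIT*, 2025.

Anuj Kumar Yadav and Yanina Y. Shkel. Geometry of Rényi entropy on the majorization lattice. arXiv:2605.09655, 2026.

# A Proofs for Sections 2 and 3

## A.1 Proof of Lemma 2

The partial sums of $\Lambda$ are a minimum of concave sequences, so $\Lambda$ is nonincreasing. Thus $\Lambda\prec p_i$, and (2) gives $H_{\max}\le H_\wedge$ and $T_{p_i}\le T_\Lambda$.

Sort $M$ and $p_i$ decreasingly. Suppose that the $k$-th partial sum of $M$ is the first to exceed that of $p_i$. Then $y:=M(k)>p_i(k)$, so
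$$F_M(y)\le\sum_{l>k}M(l)<\sum_{l>k}p_i(l)\le F_{p_i}(y),$$
contrary to admissibility. Hence $M\prec p_i$ for all $i$. This means $M\prec\Lambda$, so $H_\wedge\le H_{\mathrm{MP}}$.

A coupling splits each entry $p_i(x)<y$ into atoms smaller than $y$. Every coupling is therefore admissible, and $H_{\mathrm{MP}}\le H_{\mathrm{MEC}}$. Finally, $G$ is a coupling, and $G=p_1$ if $n=1$. □

## A.2 Proof of Lemma 3

Pause the algorithm after the steps with $g_t\ge y$. Each vector has total remaining mass $F_G(y)$. In some vector $i$, every remaining entry is below $y$, since otherwise another step of size at least $y$ would follow.

An entry with $p_i(x)<y$ is too small to have been selected, so these entries still carry $F_{p_i}(y)$. An entry with $p_i(x)\ge y$ must have been selected, since it is now below $y$. Let $t(x)$ be the last step before the pause that selected it. The entry now holds $d_{i,t(x)}<y$, and just before that step it held $d_{i,t(x)}+g_{t(x)}\le p_i(x)$. This proves (3) and (4). The steps $t(x)$ are distinct because a step selects only one entry of vector $i$. □

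## A.3 Proof of Proposition 4

(i) By (3), (4) and admissibility of $M$,
$$F_G(y)\le F_M(y)+\sum_{j,t}d_{j,t}\,\mathbf 1\{d_{j,t}<y\le g_t\}.$$
A summand vanishes unless $0<d_{j,t}<g_t$. In that case it integrates to
$$d_{j,t}\log\frac{g_t}{d_{j,t}}\le g_t\,\frac{\log\mathrm e}{\mathrm e},$$
because $\ln z\le z/\mathrm e$. Each step has at most $n-1$ nonzero leftovers and $\sum_tg_t=1$, so (1) gives the claim.

(ii) For $s\in\{1,2\}$, (4) gives $s\,d_{i,t(x)}\le\min\{p_i(x),sy\}$. The entries below $y$ contribute exactly $F_{p_i}(y)$ to $T_{p_i}(sy)$. Multiplying (3) by $s$ therefore yields
$$sF_G(y)\le(s-1)F_{p_i}(y)+T_{p_i}(sy)\le(s-1)F_M(y)+T_\Lambda(sy).$$
The right side does not involve $i$. Integrate it using (1).

(iii) Lay out each marginal in decreasing order as a partition of $[0,1)$ into intervals. The cell lengths of the common refinement form a coupling $C$. Let $\lambda_k$ be the $k$-th partial sum of $\Lambda$. Each partition has at most $k-1$ cut points in $(0,\lambda_k)$, so at most $2k-1$ cells cover $[0,\lambda_k)$. The $2k-1$ largest atoms of $C$ thus carry mass at least $\lambda_k$.

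Let $\Lambda'$ be obtained by splitting every entry of $\Lambda$ into two equal halves. Its $2k$ largest entries carry exactly $\lambda_k$. Hence $\Lambda'\prec C$, and $H(C)\le H(\Lambda')=H_\wedge+1$. □

## A.4 Computing the major-profile

This subsection is needed only for the existence and computability of $M$. The function $F=\max_iF_{p_i}$ is a nondecreasing, left-continuous step function with $F(0)=0$. Starting from $u_0=1$, define
$$M(k)=\max\{y\ge0:\ y+F(y)\le u_{k-1}\},\qquad u_k=u_{k-1}-M(k).$$
The entries $M(k)$ are nonincreasing, and $u_k\ge F(M(k))\ge0$.

Let $w$ be admissible and sorted decreasingly, with tails $u_k'=\sum_{l>k}w(l)$. Then $F(w(k))\le F_w(w(k))\le u_k'$. We show $u_k\le u_k'$ by induction. This is clear if $u_{k-1}\le u_k'$. Otherwise, $y=u_{k-1}-u_k'$ lies in $(0,w(k)]$ by the induction hypothesis. Then $y+F(y)\le u_{k-1}$, so $M(k)\ge y$, as required.

Taking $w=G$ shows that the recursion exhausts the mass in no more steps than the greedy algorithm. Each step is one scan of the jumps of $F$. For general $w$ we obtain $w\prec M$, and hence $H(M)\le H(w)$.

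Finally, $M$ is admissible. If exactly $k$ of its entries are at least $y>0$, then $F_M(y)=u_k$. This equals $1$ if $k=0$, and is at least $F(M(k))\ge F(y)$ otherwise. □

# B Proofs for Section 4

*Proof of Theorem 5.* (i) Let $W=X_a$ if $X_a\in R$, and $W=*$ otherwise. By the law of total probability, the observed information is equivalent to the law of $W$ together with the marginals of $X_S$ given each value of $W$. Given $W=v\in R$, these marginals are a point mass at $v$ for the anchor and the family $\mathcal C_v$. Given $W=*$, they are $\mathcal Q$.

The consistent laws are thus exactly the mixtures, with weights $P(W=w)$, of arbitrary couplings of these families. Each such coupling is supported on $\{W=w\}$ because its anchor marginal is. Since $W$ is a function of $X_a$, the chain rule gives, for every consistent law,
$$H(X_S)=H(W)+\sum_wP(W=w)\,H(X_S\mid W=w),\qquad H(W)=H(P_a)-rH(q_a).$$
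The summands can be minimized separately, and the marginal entropies are fixed. The largest total correlation is therefore $B_R[H_{\mathrm{MEC}}]$.

Enlarging $R$ shrinks the set of consistent laws, which always contains $P$. This gives the displayed chain. Each coupling entropy enters (6) with a nonpositive coefficient, so by Lemma 2 the substitutions can only raise the bound.

(ii) The same sign observation and Lemma 2 order the five quantities. The families $\mathcal C_v$ have $m-1$ members and total weight $1-r$, while $\mathcal Q$ has $m$ members and weight $r$. The widths now follow from (5). If $m=2$, all five entropies agree on the one-member families $\mathcal C_v$. The case $R=\emptyset$ is read from (6).

For the last claim, take independent coordinates with $P_a=(1-r,r)$, one coordinate uniform on two symbols, one uniform on three, and all others constant. Query the first anchor value. Point masses affect neither admissibility nor the greedy masses. In both families, then, the greedy masses are $(\frac13,\frac13,\frac16,\frac16)$, and $H_{\mathrm G}=\log3+\frac13$. The uniform vector on three symbols is admissible and attains $H_{\max}$, so $H_{\mathrm{MP}}=\log3$. Hence $U_R-L_R=\frac13$ for every $r\in(0,1)$.

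(iii) Apply Lemma 2 and (5) to each $\mathcal C_v$ and average over $v$. The comparison with $e_2$ follows from $\sum_vP_a(v)H_{\max}(\mathcal C_v)\ge H(X_b\mid X_a)$. □

# C Proofs for Section 5

*Proof of Proposition 6.* By (4), each leftover in (3) satisfies both $3d\le3y$ and $3d\le p_i(x)-g+2y$. Therefore
$$3d\le\min\{p_i(x),3y\}+(2y-g)_+.$$
The steps $t(x)$ are distinct, so summing as in the proof of Proposition 4(ii) gives
$$3F_G(y)\le2F_M(y)+T_\Lambda(3y)+\sum_t(2y-g_t)\,\mathbf 1\{g_t/2<y\le g_t\}.$$
The $t$-th summand integrates to $g_t\log(\mathrm e/2)$. By (1),
$$3H_{\mathrm G}\le2H_{\mathrm{MP}}+H_\wedge+\log(3\mathrm e)+\log(\mathrm e/2).$$
The new value of $\kappa_n$ follows from $H_\wedge\le H_{\mathrm{MP}}$, and Appendix B uses $\kappa_n$ only through (5). □

# D Background and related work

**Lower bounds.** The meet bound is due to Cicalese et al. (2019). The major-profile was found in parallel by Compton et al. (2023) and Shkel & Yadav (2023). The latter work uses the first integral in (1), after a change of variable. Appendices A.1 and A.4 are condensed versions of arguments in these papers and are not new.

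**The one-bit bound.** Comparison with a halved meet goes back to Cicalese et al. (2019), and Rossi (2019) proves the one-bit bound for the greedy coupling. The proof of Proposition 4(iii) uses the classical north-west corner coupling. Yadav & Shkel (2026) use the same count of its cells to compare it with the independent coupling.

**Other guarantees.** Yadav & Shkel (2025) study approximation guarantees for Rényi entropies. Compton (2025), for a fixed number of marginals, and Wang (2026), for arbitrarily many, reach any prescribed additive error with more elaborate algorithms. Those schemes do not replace the estimates above, because the brackets of Theorem 5 are defined by the greedy coupling and the major-profile.
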